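# The Geometry of Constant-Approximate and Constant-Strategyproof Multi-Facility Location: Porous Sets and Quasicircles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic mechanisms that place $k\ge 2$ facilities in a metric space $X$ to serve $n$ agents confined to a subset $A$. Fullerton, Hu, and Plaxton showed that when $A$ is a line and $X$ is the plane, a two-facility mechanism can be constant-approximate for the social cost, constant-strategyproof, and constant-Lipschitz. The first two properties are incompatible when $X$ is the line itself. We ask what it is about a line in the plane that makes the difference. Our first main result determines, for every fixed $k\ge2$, all pairs $(A,X)$ for which the first two properties can be attained together. For every other pair, any finite strategyproofness factor forces an approximation ratio of $\Omega(n/k)$. When $X$ is a normed space, the condition is that $A$ is porous. When $A=X$, it is that $X$ is bi-Lipschitz equivalent to an ultrametric space. Our second main result concerns agents on a compact plane curve and two facilities in the plane: all three properties can be attained if and only if the curve lies on a quasicircle. Thus the von Koch snowflake admits such a mechanism, while a road with a junction or a cusp does not.

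**Keywords:** Facility Location · Mechanism Design · Porosity · Quasicircles

## 1 Introduction

In a facility location game, agents report their locations and a mechanism chooses where to build $k$ facilities. Each agent pays the distance to the nearest facility, and the sum of these distances is the social cost. We would like the social cost to be near the optimum, and we would like agents to have little to gain from misreporting [21].

For deterministic mechanisms these goals already conflict with two facilities on the line, where every strategyproof mechanism has approximation ratio $\Omega(n)$ [6, 13]. Fullerton, Hu, and Plaxton [7] note that the conflict persists for *constant-strategyproof* mechanisms, which let a lie reduce an agent's cost by at most a constant factor. They resolve it by allowing the facilities to leave the line for the plane. They obtain a mechanism that is constant-approximate and constant-strategyproof, and a second one that is also constant-Lipschitz.

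Their mechanisms rely on a spare coordinate. In applications, agents live along roads, coasts, or other irregular sets, and facilities are built in whatever space surrounds them. This suggests a question: *for which sets $A$ of agent locations, inside which spaces $X$ of facility locations, can these guarantees be attained?*

### 1.1 Our Contributions

We first settle the question without the Lipschitz requirement (Theorem 1). Call $(A,X)$ *spacious* if, near every point of $A$ and at every scale, either $X$ has a hole that avoids $A$, or the point lies on an isolated island of $A$. For every fixed $k\ge2$, a constant-approximate and constant-strategyproof $k$-facility mechanism exists if and only if $(A,X)$ is spacious. Otherwise the approximation ratio is $\Omega(n/k)$, even if the strategyproofness factor may grow arbitrarily with $n$.

For $X=\mathbb R^N$, the condition says that $A$ has Assouad dimension less than $N$. No spare coordinate is needed: agents may live on a Sierpiński carpet, with the facilities in the same plane. On the other hand, $A=X=\mathbb R^N$ is not spacious. Fullerton et al. conjecture that constant-strategyproof mechanisms can be designed for this setting. If the conjecture is read as asking for constant approximation with two or more facilities, it is false for every $N$.

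We then add the Lipschitz requirement, for two facilities. We give a mechanism with all three properties for every subset of a normed space from which a facility can be pushed away in a Lipschitz manner (Theorem 2). In particular, one spare coordinate suffices in every normed space, with constants independent of the dimension. For compact plane curves we obtain an exact answer (Theorem 3): the three properties are compatible if and only if the curve is a simple arc or simple closed curve of bounded turning, that is, lies on a quasicircle. The impossibility proof uses winding numbers.

We do not optimize constants, and for the line ours are worse than those of [7]. We make no claims about running time.

### 1.2 Related Work

**Facilities Outside the Agent Space.** The closest work is [7], whose approximate notion of strategyproofness follows Oomine et al. [20]. Gomes et al. [10] and Nguyen et al. [19] have since studied enlarged facility spaces for one facility, exact strategyproofness, and the maximum cost. They treat particular pairs, such as $\mathbb R^N$ inside $\mathbb R^{N+1}$ and, in [10], a circle inside the plane. Schummer and Vohra [23] show how the shape of a network governs exact strategyproofness for one facility. We know of no earlier classification of the pairs $(A,X)$ for our guarantees.

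**Multiple Facilities.** Our lower bound builds on the profiles of Lu et al. [13], which consist of two large groups and one further agent. We cannot use the order or the connectedness of the line, so we move the groups in discrete steps and correct the error after each step. Randomization offers a different way around the lower bound [2, 11, 13, 15]. Our first mechanism weighs balls by radius and population and selects among them greedily, in the manner of Mettu and Plaxton [17].

**Continuous Clustering.** Durocher and Kirkpatrick [5] study bounded-velocity approximations of the Euclidean 2-center. Kovalev [12] constructs Lipschitz clusterings in normed spaces for the Hausdorff metric, with constants linear in $n$. Neither work involves incentives. Our second mechanism borrows two ideas from [7]: raise a facility by roughly the optimal cost divided by the size of its cluster, and merge the facilities at the mean when the profile is not well clustered. It also uses a variant of fuzzy 2-means [4].

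## 2 Preliminaries

A *setting* is a pair $(A,X)$, where $(X,d)$ is a metric space and $A\subseteq X$ is nonempty. An *$n$-profile* is a vector $\pi\in A^n$, and we write $\|\pi-\pi^*\|_1$ for $\sum_i d(\pi_i,\pi^*_i)$. A *solution* $\tau$ is a multiset of $k$ points of $X$. Its social cost is $C(\pi,\tau)=\sum_i d(\pi_i,\tau)$, and $C(\pi)$ denotes $\inf_\tau C(\pi,\tau)$. By the triangle inequality, $|C(\pi)-C(\pi^*)|\le\|\pi-\pi^*\|_1$.

Facilities in a general space have no natural order, so the distance between two solutions is the least total length of a perfect matching between them. In a normed space we write $|\cdot|$ for the norm. We give the plane the Euclidean norm, a choice that affects only constants.

A *mechanism* $M$ maps every profile to a solution. For $\alpha,\beta,\kappa\ge1$, we say that $M$ is

1. *$\alpha$-approximate* if $C(\pi,M(\pi))\le\alpha C(\pi)$ for all $\pi$;
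2. *$\beta$-strategyproof* if $d(\pi_i,M(\pi))\le\beta\, d(\pi_i,M(\pi^*))$ whenever $\pi^*$ differs from $\pi$ only in component $i$;
3. *$\kappa$-Lipschitz* if the distance between $M(\pi)$ and $M(\pi^*)$ is at most $\kappa\|\pi-\pi^*\|_1$ for all $n$-profiles $\pi,\pi^*$.

The prefix "constant" means that the factor does not depend on $n$. Our mechanisms are anonymous, but our lower bounds do not assume anonymity.

An *$r$-chain* is a finite sequence in $A$ whose consecutive points are at distance less than $r$. The *$r$-component* of $a\in A$ is the set of points joined to $a$ by an $r$-chain.

**Definition 1.** Let $K\ge1$. A setting is *$K$-spacious* if for every $a\in A$ and $r>0$, at least one of the following holds:

- (H) some $y\in X$ satisfies $d(a,y)\le Kr$ and $d(y,A)\ge r$;
- (I) the $r$-component of $a$ has diameter at most $Kr$.

It is *spacious* if it is $K$-spacious for some $K$. The set $A$ is *porous* in $X$ if, for some $K$, condition (H) always holds.

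**Lemma 2.1.** If $X$ is a nonzero normed space, then $(A,X)$ is spacious if and only if $A$ is porous. A setting $(X,X)$ is spacious if and only if $d$ is within a constant factor of an ultrametric.

*Proof.* Let $X$ be a nonzero normed space, and suppose the $r$-component $I$ of $a$ has diameter at most $Kr$. A ray from $a$ contains a point $y$ with $d(y,I)=r/2$. Then $d(y,A)\ge r/2$ and $d(a,y)\le Kr+r/2$. Hence spaciousness implies porosity. The converse is trivial.

If $A=X$, then (H) never holds, and (I) is the uniform disconnectedness of David and Semmes [3]. We recall the standard argument. If (I) always holds, let $u(a,b)$ be the infimum of those $r$ for which $a$ and $b$ share an $r$-component. Then $u$ is an ultrametric and $d/K\le u\le d$. Conversely, any such ultrametric bounds the diameter of every $r$-component by $Kr$. ∎

## 3 Facility Location in Metric Spaces

### 3.1 Mechanism $M_1$

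Fix a $K$-spacious setting. By increasing $K$, we may assume that $K\ge2$ is a power of two. A *scale* is an integer power of two. Let $B(a,r)$ denote $\{b\in A: d(a,b)<r\}$.

A *region* is a pair $(U,r)$, where $r$ is a scale and $U$ is either a ball $B(a,r)$ with $a\in A$ or an $r$-component of diameter at most $Kr$. A region of the second kind is an *island*, whether or not it is also a ball. In all cases $\operatorname{diam}U\le Kr$.

The *halo* of $(U,r)$ is $\{b\in A:d(b,U)<r\}$. It lies in a single $r$-component, and it equals $U$ for an island. We call two regions *disjoint* if their halos are disjoint.

Given a profile $\pi$, the *weight* of $(U,r)$ is $r\cdot|\{i:\pi_i\in U\}|$. A region is *dominant* if it has positive weight and is not a minimum-weight member of any family of $k+1$ pairwise disjoint regions.

We want to serve each dominant region from a nearby hole. Where there is no hole, we descend into an island by plurality vote. Let $(I,r)$ be an island of positive weight. Its *favorite* is the $(r/2)$-component $J\subseteq I$ that contains the most agents, with ties broken by an order fixed in advance. If $(J,r/2)$ is an island, we call it the *successor* of $(I,r)$.

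A region is *entitled* if it can be reached from a dominant region by zero or more successor steps. The least number of steps needed is its *depth*. Every entitled region contains an agent.

A *site* is a pair $(y,r)$ with $y\in X$, of one of two kinds:

- $r$ is a scale, $d(y,A)\ge r/2$, and $d(y,U)\le Kr$ for some entitled region $(U,r)$;
- $r=0$, and $y$ is an agent location that lies in entitled regions of arbitrarily small scale.

In the first case, every point of $U$ is within $2Kr$ of $y$.

Mechanism $M_1$ first opens a facility at every site with $r=0$. Then, while some site $(y,r)$ has no open facility within $6Kr$ of $y$, it opens a facility at such a site with minimum $r$. Ties are broken by a fixed well-ordering of $X$. If fewer than $k$ facilities are opened, it adds copies of one of them.

The required minimum exists. Otherwise there are eligible sites with arbitrarily small $r$, and some agent location $p$ lies in the regions of such sites at arbitrarily small scales. Then $(p,0)$ is a site, so a facility is open at $p$. It is within $2Kr$ of each of those sites, contradicting their eligibility.

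**Lemma 3.1.** Mechanism $M_1$ opens at most $k$ facilities.

*Proof.* Call a family of $k+1$ entitled regions *separated* if its members are pairwise disjoint and, for every member $(U,s)$ that is not an island, each other member has a point at distance more than $(K+1)s$ from $U$.

Suppose that sites $(y_1,r_1),\dots,(y_{k+1},r_{k+1})$ are opened. Sites are opened in nondecreasing order of $r$, so $d(y_j,y_l)>6K\max(r_j,r_l)$ for $j\ne l$. Associate an entitled region $(U_j,s_j)$ with each site, where $s_j=r_j$ if $r_j>0$. If $r_j=0$, take a region containing $y_j$ whose scale is small enough to preserve these inequalities. Then $d(U_j,U_l)>2K\max(s_j,s_l)$, so the regions form a separated family.

Choose a separated family of minimum total depth. We show that some minimum-weight member is dominant, which contradicts the definition of dominance.

Take a minimum-weight member and assume it is not dominant. Then it is the successor $(J,r/2)$ of an entitled island $(I,r)$ of smaller depth. Replacing it by $(I,r)$ preserves the second requirement of separation. By minimality of the total depth, $I$ therefore meets the halo of another member $(U,s)$.

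Suppose $s\ge r$. If $(U,s)$ is an island, then $U\supseteq I\supseteq J$, contradicting disjointness. If it is not, then $I$ has a point at distance more than $(K+1)s$ from $U$ and has diameter at most $Ks$, so $I$ misses the halo. Hence $s\le r/2$.

It follows that $U$ lies in an $(r/2)$-component inside $I$, so $U$ contains no more agents than $J$. Since $(J,r/2)$ has minimum weight, so does $(U,s)$, and $s=r/2$. The only successor of scale $r/2$ inside $I$ is $(J,r/2)$. Thus $(U,s)$ is not a successor, and so it is dominant. ∎

The next lemma says that an agent cannot harm a region by moving into it.

**Lemma 3.2.** Let $\pi$ and $\pi^*$ be $n$-profiles, and let $(V,s)$ be a region that contains $\pi_i$ for every $i$ with $\pi_i\ne\pi_i^*$.

1. If $(U,r)$ is dominant in $\pi^*$, with $U\subseteq V$ and $r\le s$, then $(V,s)$ is dominant in $\pi$.
2. If $(V,s)$ is entitled in $\pi^*$, then it is entitled in $\pi$.

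*Proof.* For (1), the weight of $(V,s)$ in $\pi$ is at least that of $(U,r)$ in $\pi^*$. Any region disjoint from $(V,s)$ is disjoint from $(U,r)$, and weighs at least as much in $\pi^*$ as in $\pi$. So a family refuting the dominance of $(V,s)$ in $\pi$ would yield one refuting that of $(U,r)$ in $\pi^*$.

For (2), consider the successor steps leading to $(V,s)$ in $\pi^*$. The initial region stays dominant by (1). Each favorite along the way contains $V$, so in passing from $\pi^*$ to $\pi$ it loses no agents and its competitors gain none. ∎

**Lemma 3.3.** If $(U,r)$ is entitled in $\pi$ and $x\in U$, then $d(x,M_1(\pi))\le8Kr$.

*Proof.* Every site $(y,s)$ has a facility within $6Ks$ of $y$. It suffices to find a site with $s\le r$ and $d(x,y)\le2Kr$.

First let $(U,r)$ be an island, and take successors for as long as possible. If this continues forever, some agent location lies in all of the resulting islands and gives a site with $s=0$. Otherwise we stop at an island $(J,s)$ whose favorite has diameter more than $Ks/2$. Then (H) holds at scale $s/2$ at any point of that favorite, and it gives the required site $(y,s)$.

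If $(U,r)$ is not an island, it is a dominant ball $(B(a,r),r)$. If (H) holds for $a$ and $r$, it gives the required site. If not, the $r$-component of $a$ is an island containing $U$. It is dominant by Lemma 3.2(1), and the first case applies. ∎

**Lemma 3.4.** Mechanism $M_1$ is $(64kK+2)$-approximate.

*Proof.* Let $\tau$ be any solution and let $Z=C(\pi,\tau)$. We claim that every region of weight more than $2Z$ is dominant. Each such region $(U,r)$ contains an agent at distance less than $r/2$ from $\tau$. Among $k+1$ such regions, two use the same facility of $\tau$. The two agents are then closer than the larger of the two scales, so the halos meet. The claim follows.

Assign each agent to a nearest facility of $\tau$. Consider a facility $c$ that serves $s\ge1$ agents, and let $a$ be the location of the nearest of them. At least $s/2$ of these agents are within $2Z/s$ of $c$, and hence within $3Z/s$ of $a$. So $(B(a,r),r)$ is dominant for every scale $r>4Z/s$, and Lemma 3.3 gives $d(a,M_1(\pi))\le64KZ/s$. Each agent $i$ served by $c$ thus pays at most $2d(\pi_i,c)+64KZ/s$ under $M_1$. Summing over all agents completes the proof. ∎

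**Lemma 3.5.** Mechanism $M_1$ is $80K^3$-strategyproof.

*Proof.* Let $\pi^*$ differ from $\pi$ only in component $i$. Let $x=\pi_i$, let $y\in M_1(\pi^*)$, and let $t>d(x,y)$. Since $d(y,A)<t$, the definition of a site gives a region $(U,s)$, entitled in $\pi^*$, with $s\le2t$ and $d(y,U)\le Ks$. Let $r$ be the scale with $5Kt\le r<10Kt$. Then $s<r$ and $U\subseteq B(x,r)$.

Let $(I,r')$ be a dominant region of $\pi^*$ from which $(U,s)$ is reached.

*Case 1: $r'\ge r$.* The successor steps pass through an island $(J,r)$ containing $U$. This island contains $x$, so it is entitled in $\pi$ by Lemma 3.2(2).

*Case 2: $r'\le r/2$.* Then $I\subseteq B(x,r+Kr/2)\subseteq B(x,Kr)$. By Lemma 3.2(1), the region $(B(x,Kr),Kr)$ is dominant in $\pi$.

In both cases Lemma 3.3 gives $d(x,M_1(\pi))\le8K^2r\le80K^3t$. Now let $t$ decrease to $d(x,y)$. ∎

### 3.2 Necessity of Spaciousness

Throughout this subsection, fix $k\ge2$ and a number of agents $n$. Let $M$ be $\alpha$-approximate and $\beta$-strategyproof on $n$-profiles, and assume that $m=\lfloor(n-1)/k\rfloor$ is at least $20\alpha$. Define
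$$\theta=n+4\beta+4,\qquad L=4\beta(\theta+1),\qquad D=4\alpha n(L+1),\qquad K=6kD.$$

We show that the setting is $K$-spacious. Suppose instead that (H) and (I) both fail for some $a$ and $r$, and rescale so that $r=1$. Then every $y\in X$ with $d(a,y)\le K$ satisfies $d(y,A)<1$, and some $1$-chain leads from $a$ to a point at distance more than $3kD$ from $a$.

Designate one agent as the *probe*, and split the others into groups $G_1,\dots,G_k$ of size at least $m$. A profile is *anchored* at $q_1,\dots,q_k\in A$ if, for each $j$, all members of $G_j$ are within distance $1$ of $q_j$. The probe may be anywhere.

**Lemma 3.6.** Let $\pi$ be anchored at $q_1,\dots,q_k$, let $y\in M(\pi)$ satisfy $d(a,y)\le K$, and let $t=d(y,q_j)$ for some $j$. If the anchors are pairwise at distance at least $4t$, then $t\le\theta$.

*Proof.* Suppose $t>\theta$. Move the probe to a point $x\in A$ with $d(x,y)<1$, and call the new profile $\pi'$. The probe could report its former location, so some $y'\in M(\pi')$ has $d(x,y')\le\beta$. Hence $d(y,y')\le\beta+1\le t/4$.

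The $k$ open balls in $X$ of radius $3t/4$ about the anchors are disjoint, and none contains $y'$. So one of them contains no facility, and its group pays at least $m(3t/4-1)\ge mt/2$. Placing facilities at the anchors shows that $C(\pi')\le n+t\le2t$. Thus $m\le4\alpha$, a contradiction. ∎

**Lemma 3.7.** Suppose each group $G_l$ is located exactly at $q_l$ and some facility is within $\theta$ of $q_j$. Let $q'\in A$ satisfy $d(q_j,q')<1$ and $d(a,q')\le5D$. Assume that $q'$ and the anchors other than $q_j$ are pairwise at distance at least $L$. Then after $G_j$ moves to $q'$, some facility is within $\theta$ of $q'$.

*Proof.* Move the members one at a time. All the intermediate profiles are anchored with $q'$ in place of $q_j$. By induction, some facility is within $\theta+1$ of $q'$ before each move. By strategyproofness, some facility is within $\beta(\theta+1)=L/4$ of $q'$ after the move. Lemma 3.6 improves this bound to $\theta$. ∎

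**Lemma 3.8.** The setting is $K$-spacious.

*Proof.* We complete the argument by contradiction begun above. For $3\le j\le k$, place $G_j$ permanently at a point $q_j$ of the chain with $2jD\le d(a,q_j)<2jD+1$. Place the probe at $a$. Now truncate the chain at its first point at distance at least $4D$ from $a$. The points $q_3,\dots,q_k$ are at distance at least $D$ from one another and from the truncated chain.

Let $Q$ be the part of the truncated chain that follows its last point at distance less than $D$ from $a$. Let $g$ be the first point of the chain with $d(g,Q)<L+1$. From $a$ up to and including $g$, the chain stays at distance at least $L$ from $Q$.

The two ends of $Q$ are at least $2D$ apart, so one of them, say $e$, has $d(e,g)\ge D$. Follow $Q$ from $e$ to the first point $h$ with $d(h,g)<L+1$. This subchain stays at distance at least $L$ from $g$.

Let $\pi$ be the profile with $G_1$ at $g$ and $G_2$ at $h$. We reach $\pi$ in two ways.

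First, start with $G_1$ at $a$ and $G_2$ at $h$. The optimal cost is zero, so there is a facility at $a$. Move $G_1$ along the chain to $g$. By Lemma 3.7, $M(\pi)$ has a facility within $\theta$ of $g$.

Second, start with $G_1$ at $g$ and $G_2$ at $e$. The optimal cost is at most $d(a,g)\le5D$, so some facility is within $5\alpha D/m\le D/4$ of $e$. By Lemma 3.6 it is within $\theta$ of $e$. Move $G_2$ along $Q$ to $h$. By Lemma 3.7, $M(\pi)$ has a facility within $\theta$ of $h$.

These two facilities are distinct because $d(g,h)\ge L>2\theta$, and both are within $D/4$ of $h$. Placing facilities at the $k$ points $a,h,q_3,\dots,q_k$ shows that $C(\pi)\le n(L+1)$. Each of these points holds an agent, so each has a facility of $M(\pi)$ within $\alpha n(L+1)=D/4$. They are pairwise at distance at least $D$. Hence $M(\pi)$ has at least $k+1$ facilities, a contradiction. ∎

**Theorem 1.** Let $k\ge2$. Every $K$-spacious setting admits a $k$-facility mechanism that is $O(kK)$-approximate and $O(K^3)$-strategyproof. If a setting is not spacious, then for every $n$ and every finite $\beta$, a $k$-facility mechanism that is $\alpha$-approximate and $\beta$-strategyproof on $n$-profiles has $\alpha>\lfloor(n-1)/k\rfloor/20$.

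*Proof.* Combine Lemmas 3.1, 3.4, 3.5, and 3.8. ∎

A subset of $\mathbb R^N$ is porous if and only if its Assouad dimension is less than $N$ [14, Theorem 5.2]. Together with Lemma 2.1, this gives the following.

**Corollary 1.** Fix $k\ge2$. A constant-approximate and constant-strategyproof $k$-facility mechanism exists

1. for $A$ in a nonzero normed space $X$, if and only if $A$ is porous;
2. for $A$ in $X=\mathbb R^N$, if and only if $A$ has Assouad dimension less than $N$;
3. for $A=X$, if and only if the metric is within a constant factor of an ultrametric.

## 4 Lipschitz Facility Location in Normed Spaces

From now on $k=2$ and the facilities lie in a normed space $E$. Product spaces carry the sum metric.

### 4.1 Mechanism $M_2$

Porosity supplies holes at all scales. For a Lipschitz mechanism, we ask that the holes can be chosen in a Lipschitz manner.

**Definition 2.** Let $c\ge1$. A *$c$-lift* of $A\subseteq E$ is a $c$-Lipschitz map $\varphi:E\times[0,\infty)\to E$ such that, whenever $h\ge d(p,A)$,
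$$|\varphi(p,h)-p|\le ch\qquad\text{and}\qquad d(\varphi(p,h),A)\ge\min(h,\operatorname{diam}A)/c.$$

The following lemma, proved in Appendix A, supplies the centers and heights to which we apply a lift.

**Lemma 4.1.** There is an absolute constant $\gamma_0\ge1$ such that, in every normed space $E$, some rule assigns to each $\pi\in E^n$ an unordered pair $\{(p_1,h_1),(p_2,h_2)\}$ in $E\times[0,\infty)$ with the following properties.

1. The rule is $\gamma_0$-Lipschitz.
2. $\sum_i\min_\ell(|\pi_i-p_\ell|+h_\ell)\le\gamma_0C(\pi)$.
3. For each $\ell$, we have $h_\ell\le2\operatorname{diam}\pi$. The number $N_\ell$ of agents within $\gamma_0h_\ell$ of $p_\ell$ is positive and satisfies $C(\pi)\le\gamma_0h_\ell N_\ell$.

Given a $c$-lift $\varphi$, mechanism $M_2$ builds its facilities at $\varphi(p_1,\gamma_0h_1)$ and $\varphi(p_2,\gamma_0h_2)$. To analyze it, we put the incentive argument of [7, Section 4.1] in a form that applies to any setting.

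**Lemma 4.2.** Let $M$ be $\alpha$-approximate and let $\gamma\ge1$. Suppose that for every $\pi$ and every $y\in M(\pi)$, the radius $r=\gamma\,d(y,A)$ satisfies $C(\pi)\le r\cdot|\{j:d(\pi_j,y)\le r\}|$. Then $M$ is $4\alpha^2\gamma$-strategyproof.

*Proof.* Let $\pi^*$ differ from $\pi$ only in component $i$. Let $y$ be a facility of $M(\pi^*)$ nearest to $\pi_i$, let $t=d(\pi_i,y)$, and let $S=\{j:d(\pi_j^*,y)\le\gamma t\}\cup\{i\}$. Since $t\ge d(y,A)$, we have $C(\pi^*)\le\gamma t|S|$. Hence
$$C(\pi)\le C(\pi,M(\pi^*))\le\alpha C(\pi^*)+t\le2\alpha\gamma t|S|.$$
So some $j\in S$ pays at most $2\alpha^2\gamma t$ under $M(\pi)$. Since $d(\pi_i,\pi_j)\le2\gamma t$, the claim follows. ∎

**Theorem 2.** If $A\subseteq E$ has a $c$-lift, then $M_2$ is constant-approximate, constant-strategyproof, and constant-Lipschitz, with constants that depend only on $c$.

*Proof.* By Lemma 4.1(3), $\gamma_0h_\ell\ge d(p_\ell,A)$. So the facility $y_\ell=\varphi(p_\ell,\gamma_0h_\ell)$ satisfies $|y_\ell-p_\ell|\le c\gamma_0h_\ell$ and $d(y_\ell,A)\ge h_\ell/(2c)$. Parts (1) and (2) of Lemma 4.1 now give the Lipschitz and approximation bounds. At least $N_\ell$ agents are within $(c+1)\gamma_0h_\ell$ of $y_\ell$, so Lemma 4.2 applies with $\gamma=2c(c+1)\gamma_0$. ∎

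For any normed space $E'$, the hyperplane $E'\times\{0\}$ in $E'\times\mathbb R$ has the $2$-lift $\varphi(p,h)=p+(0,2h)$. Thus one spare coordinate always suffices, with absolute constants.

### 4.2 Agents on a Plane Curve

A *curve* is a continuous image of $[0,1]$ in $\mathbb R^2$ with more than one point. It may cross or retrace itself, so every finite connected road network is a curve. An *arc* is a homeomorphic image of $[0,1]$.

An arc or simple closed curve has *bounded turning* if, for some $b$, any two of its points $a,a'$ are joined by a subarc of diameter at most $b|a-a'|$. A *quasicircle* is a simple closed curve of bounded turning. By Ahlfors [1], this agrees with the usual definition as a quasiconformal image of a circle. Simple polygons and the von Koch snowflake are quasicircles. We use two classical results.

**Fact 1** (see [18, Chapter 8]). A curve that does not contain three arcs with a common endpoint and no other intersections is an arc or a simple closed curve.

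**Fact 2** (Rickman [22]). Every plane arc of bounded turning lies on a quasicircle.

The next lemma is proved in Appendix B.

**Lemma 4.3.** Every nonempty subset of a quasicircle has a $c$-lift in the plane, for some $c$.

We turn to the converse. Let $A\subseteq\mathbb R^2$, and let $M$ be an $\alpha$-approximate, $\beta$-strategyproof, and $\kappa$-Lipschitz mechanism for $(A,\mathbb R^2)$. Let $m=\lceil10\alpha^2\rceil$ and $\Lambda=\alpha(m+8)$.

For $u,v,z\in A$ with $\delta=|u-v|>0$, let $P(u,v,z)$ be the profile with $m$ agents at $u$, then $m$ agents at $v$, then one agent at $z$. We measure how far a facility $y$ has moved from the two groups by
$$\psi(y)=\min\left(1,\max\left(0,\frac{|y-u|}{4\alpha\delta}-1\right)\right).$$
We say that $y$ is *in transit* if $0<\psi(y)<1$.

**Lemma 4.4.** The solution $M(P(u,v,z))$ has the following properties.

1. If $z=u$, then both facilities have $\psi=0$.
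2. If $|z-u|\ge\Lambda\delta$, then one facility has $\psi=0$ and the other has $\psi=1$.
3. A facility in transit is at distance at least $\delta/(2\beta)$ from $A$.

*Proof.* If $z=u$, the optimal cost is zero, so the facilities are at $u$ and $v$. In general the optimal cost is at most $m\delta$. Hence some facility is within $\alpha\delta$ of $u$, and some facility is within $\alpha m\delta$ of $z$. This proves (1) and (2).

For (3), suppose that $y$ is in transit and $|x-y|<\delta/(2\beta)$ for some $x\in A$. By strategyproofness, $M(P(u,v,x))$ has a facility within $\delta/2$ of $x$, and hence within $\delta$ of $y$. That facility is at distance at least $2\delta$ from both $u$ and $v$. Therefore an agent at $u$ and an agent at $v$ together pay at least $\delta$, and the social cost is at least $m\delta$. The optimal cost is at most $|x-u|\le9\alpha\delta$. So $m\le9\alpha^2$, a contradiction. ∎

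Thus, as the single agent walks away, one facility must leave the two groups without touching $A$. Informally, it must choose a side of the road. We show that no consistent choice exists at a junction, even when one of the three roads is interrupted by a short gap.

An *$R$-fork* consists of three arcs $T_1,T_2,T_3$ that start at a common point $o$ and are otherwise disjoint, each ending at its first point at distance $R$ from $o$. The arc $T_3$ begins with a straight segment $[o,o']$, called the *gap*, where possibly $o'=o$. We require the whole fork, except possibly the interior of the gap, to lie in $A$.

**Lemma 4.5.** There is a number $R_0>1$, depending only on $\alpha,\beta,\kappa$, such that no $R$-fork has a gap of length at most $R/R_0$.

*Proof.* Choose $\lambda>0$ sufficiently small in terms of $\alpha,\beta,\kappa$, then $\rho$ sufficiently large, and then $R_0$ sufficiently large. Suppose that such a fork $T=T_1\cup T_2\cup T_3$ exists. Translate and rescale so that $o$ is the origin, $R=R_0$, and the gap has length at most $1$.

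By the Jordan curve theorem, $T$ divides the open disk of radius $R_0$ into three open sectors $S_1,S_2,S_3$, where the closure of $S_j$ meets $T_j$ only in $o$. Let $z^*$ be the outer end of $T_1$.

*Step 1: A route for the two groups.* Let $f_j$ be the first point of $T_j$ with $|f_j|=\rho$. Let $f_j'$ be an earlier point of $T_j$, beyond the gap, so close to $f_j$ that the closed disk of radius $9\alpha|f_j-f_j'|$ about $f_j$ misses $S_j$. Move the pair $(u,v)$ through
$$(f_1',f_1)\to(f_2,f_1)\to(f_2,f_2')\to(f_2,f_3)\to(f_3',f_3).$$
In each stage one coordinate follows the unique arc in $T$, while the other rests at some $f_j$. Throughout the route, $|u|,|v|\le\rho$, one of $|u|,|v|$ equals $\rho$, and $\delta=|u-v|$ is at least some $\delta_0>0$. Since $R_0$ is large, $|z^*-u|\ge\Lambda\delta$ throughout.

Subdivide $T$ into a finite tree whose vertices include all the points named so far. The gap, if it is not a single point, forms one edge. Every other edge has diameter at most $\lambda\delta_0$. All vertices lie in $A$. From now on, $(u,v)$ ranges over the pairs of vertices on the route, and $z$ ranges over all vertices.

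*Step 2: A facility $y$ in transit lies in a sector, at distance at least $\delta/(4\beta)$ from every sector boundary.* We have $|y|\le\rho+16\alpha\rho$, so $y$ is well inside the outer circle. By Lemma 4.4(3), it remains to bound the distance from $y$ to the gap. If $\delta\ge4\beta$, this distance is at least $|y-o|-1\ge\delta/(2\beta)-1\ge\delta/(4\beta)$. If $\delta<4\beta$, then $|y|\ge\rho-9\alpha\delta\ge2$, so the distance is at least $1>\delta/(4\beta)$.

Let $\Psi(u,v,z)$ be the sum of $\psi(y)$ over the two facilities of $M(P(u,v,z))$. Let $F_j(u,v,z)\in\mathbb R/\mathbb Z$ be the same sum restricted to the facilities in $S_j$, taken modulo $1$. By Step 2,
$$F_1+F_2+F_3\equiv\Psi\pmod 1.\tag{1}$$

*Step 3: When $z$ crosses one edge, or $(u,v)$ advances by one edge along the route, $\Psi$ and each $F_j$ change by less than $1/10$.* First suppose that the coordinate moves by at most $\lambda\delta$. By the Lipschitz property, the old and new facilities can be matched so that each moves by at most $\kappa m\lambda\delta$. Also, $u$ and $\delta$ change by at most $\lambda\delta$. Since $\lambda$ is small, each value of $\psi$ changes by less than $1/20$.

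If a facility enters or leaves $S_j$, then both of its positions are within $\kappa m\lambda\delta$ of the boundary of $S_j$. By Step 2 it is in transit in neither position, so it contributes $0$ modulo $1$ both times. This proves the claim for such moves.

The only other move is across the gap while $\delta<1/\lambda$. In that case $|u|,|v|\ge\rho-1/\lambda$, so it is $z$ that moves. Since $\rho$ is large, $|z-u|\ge\Lambda\delta$ both before and after the move. By Lemma 4.4(2), $\Psi=1$ and $F_j=0$ both times.

*Step 4: Winding numbers.* Fix $(u,v)$. By Lemma 4.4(2), $F_j(u,v,z^*)=0$. Since $z$ ranges over a tree, there is a unique real function $\widetilde F_j(u,v,\cdot)$ that reduces to $F_j$ modulo $1$, vanishes at $z^*$, and changes by less than $1/10$ across each edge. By Lemma 4.4(1), the number $\omega_j(u,v)=\widetilde F_j(u,v,u)$ is an integer.

By (1), the function $\sum_j\widetilde F_j-\Psi$ of $z$ is integer-valued. It changes by less than $4/10$ across each edge, so it is constant. Comparing $z=z^*$ with $z=u$ gives
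$$\omega_1+\omega_2+\omega_3=-1.\tag{2}$$

Let $(u,v)$ and $(u',v')$ be consecutive pairs on the route. The difference $\widetilde F_j(u,v,z)-\widetilde F_j(u',v',z)$ is always within $1/10$ of an integer, changes by less than $2/10$ across each edge, and vanishes at $z^*$. Hence it is always within $1/10$ of zero. As $u$ and $u'$ are equal or adjacent, $\omega_j(u,v)=\omega_j(u',v')$. So each $\omega_j$ is constant along the route.

At some point of the route we have $\{u,v\}=\{f_j,f_j'\}$. There no facility in transit can lie in $S_j$, so $F_j=0$ for all $z$, and $\omega_j=0$. This holds for $j=1,2,3$, contradicting (2). ∎

**Lemma 4.6.** If $A$ is a curve, then it is an arc or a simple closed curve, and it has bounded turning.

*Proof.* Three arcs in $A$ that share only an endpoint could be truncated to a fork with a gap of length zero. So Lemma 4.5 and Fact 1 give the first claim.

Suppose that bounded turning fails. Then for arbitrarily large $b$ there are points $a,a'\in A$, at distance $r>0$, such that every subarc joining them has diameter more than $br$. Note that $br<\operatorname{diam}A$.

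If $A$ is a closed curve, choose points $e_1,e_2$, one on each arc between $a$ and $a'$, at distance more than $br/2$ from $a$. If $A$ is an arc, choose $e_1$ in this way between $a$ and $a'$, and let $e_2$ be an endpoint of $A$ farthest from $a$. Then $|e_2-a|$ is at least half the distance between the two endpoints. In either case, for large $b$, both $e_1$ and $e_2$ are at distance more than $R_0r$ from the segment $[a,a']$.

After exchanging $a$ and $a'$ if necessary, $A$ contains an arc $J$ from $e_1$ to $e_2$ through $a$, and an arc $J'$ from $a'$ to $e_1$ that meets $J$ only in $e_1$. The sets $J\cap[a,a']$ and $J'\cap[a,a']$ are nonempty, compact, and disjoint. Let $o$ and $o'$ be a closest pair of points from these two sets. The open segment between them misses $J\cup J'$.

From $o$, follow $J$ in both directions, and also follow $[o,o']$ and then $J'$ toward $e_1$. Stop each of these three arcs when it first reaches distance $R_0r$ from $o$, which happens before it reaches $e_1$ or $e_2$. The result is an $(R_0r)$-fork with a gap of length at most $r$, contradicting Lemma 4.5. ∎

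**Theorem 3.** For a curve $A\subseteq\mathbb R^2$, the following are equivalent.

1. The setting $(A,\mathbb R^2)$ admits a two-facility mechanism that is constant-approximate, constant-strategyproof, and constant-Lipschitz.
2. The curve $A$ is an arc or a simple closed curve, and it has bounded turning.
3. The curve $A$ lies on a quasicircle.

*Proof.* Lemma 4.6 shows that (1) implies (2). Fact 2 shows that (2) implies (3). Lemma 4.3 and Theorem 2 show that (3) implies (1). ∎

A T-junction and the cusp $\{(t^2,t^3):|t|\le1\}$ are both porous in the plane. Each therefore admits a constant-approximate and constant-strategyproof two-facility mechanism, but none that is also constant-Lipschitz.

## 5 Concluding Remarks

The two results of Fullerton et al. rest on different features of a line in the plane. Approximate truthfulness needs only that the facilities can avoid the agents at every scale. For curves, Lipschitz continuity needs in addition that they can do so on a consistent side.

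Several questions remain. For fixed $k$, Section 3 shows that the best spaciousness constant and the best value of $\max(\alpha,\beta)$ are polynomially related, but we have not determined the exponents. We also do not know whether a lift is necessary for connected sets other than plane curves. Surfaces in $\mathbb R^3$ are a natural next case. Finally, it would be useful to have efficient implementations of both mechanisms on concrete domains.

## A A Lipschitz Rule for Centers and Heights

This appendix proves Lemma 4.1. Both appendices use the following standard fact, which is proved by moving along a segment.

**Fact 3.** Let $f$ map a convex subset of a normed space to a metric space. If every $x$ has a neighborhood in which all $x'$ satisfy $d(f(x),f(x'))\le\kappa|x-x'|$, then $f$ is $\kappa$-Lipschitz.

### A.1 The Center Pair of a Split Profile

Let $\varepsilon=10^{-5}$. For $\pi\in E^n$, let $\mu$ be the mean, let $V=\sum_i|\pi_i-\mu|$, and let $C=C(\pi)$. The function $V$ is $2$-Lipschitz, and $V\le2\sum_i|\pi_i-p|$ for every $p\in E$. We call $\pi$ *split* if $C<2\varepsilon V$.

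For a pair $q=(q_1,q_2)$ of distinct points and $\ell\in\{1,2\}$, define
$$w_\ell(x,q)=\min\left(1,\max\left(0,\;2-\frac{3|x-q_\ell|}{|x-q_1|+|x-q_2|}\right)\right),\qquad
\Phi_\ell(\pi,q)=\frac{\sum_iw_\ell(\pi_i,q)\,\pi_i}{\sum_iw_\ell(\pi_i,q)}.$$
A *center pair* of $\pi$ is a pair $q$ with $C(\pi,q)\le V/100$ such that $\Phi_\ell(\pi,q)$ is defined and equals $q_\ell$ for $\ell=1,2$.

Fix a split profile $\pi$ and a solution $(o_1,o_2)$ of cost at most $2C$. Let $S_\ell$ be the set of agents served by $o_\ell$, let $s_\ell=|S_\ell|$ with $s_1\ge s_2$, and let $\Delta=|o_1-o_2|$. We have $V\le2(2C+s_2\Delta)$ and $s_\ell|o_\ell-\mu|\le V+2C$. Hence
$$0<V\le4s_2\Delta\qquad\text{and}\qquad|o_\ell-\mu|\le2V/s_\ell.\tag{3}$$

**Lemma A.1.** The profile $\pi$ has a center pair $q$, unique up to order, and $|q_\ell-o_\ell|\le\min(\Delta/8,\,36C/s_\ell)$. If $\pi^*$ is split and $\|\pi^*-\pi\|_1\le\varepsilon V$, then its center pair $q^*$, suitably ordered, satisfies $|q^*_\ell-q_\ell|\le20\|\pi^*-\pi\|_1$.

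*Proof.* Let $\mathcal B$ be the set of pairs $q$ with $|q_\ell-o_\ell|\le\Delta/8$ for both $\ell$, and write $\|q-q^*\|_\infty=\max_\ell|q_\ell-q_\ell^*|$. For any $n$-profile $\pi^*$, let
$$e(\pi^*)=\sum_\ell\sum_{i\in S_\ell}|\pi_i^*-o_\ell|.$$
We consider only profiles with $\|\pi^*-\pi\|_1\le\varepsilon V$, among them $\pi$ itself. For these, $e(\pi^*)\le5\varepsilon V\le20\varepsilon s_2\Delta$.

Call $i\in S_\ell$ a *stray* of $\pi^*$ if $|\pi_i^*-o_\ell|>\Delta/8$. There are at most $160\varepsilon s_2$ strays. For $q\in\mathcal B$, a member of $S_\ell$ that is not a stray has $w_\ell=1$ and $w_{3-\ell}=0$. So the denominator $W_\ell^*$ of $\Phi_\ell(\pi^*,q)$ is at least $s_\ell/2$. A stray in $S_\ell$ is at most nine times as far from $o_{3-\ell}$ as from $o_\ell$. Therefore
$$|\Phi_\ell(\pi^*,q)-o_\ell|\le18e(\pi^*)/s_\ell\le\Delta/8.\tag{4}$$
In particular, $\Phi(\pi^*,\cdot)$ maps $\mathcal B$ into itself.

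Now let $q,q^*\in\mathcal B$ and fix $\ell$. Write $y=\Phi_\ell(\pi,q)$ and $y^*=\Phi_\ell(\pi^*,q^*)$, and let $v_i$ and $v_i^*$ be the weights of agent $i$ in these two averages. Since $\sum_iv_i(\pi_i-y)=0$,
$$W_\ell^*(y^*-y)=\sum_iv_i^*(\pi_i^*-\pi_i)+\sum_i(v_i^*-v_i)(\pi_i-y).$$
Let $D_i=|\pi_i-q_1|+|\pi_i-q_2|\ge3\Delta/4$. Then $|\pi_i-y|\le D_i+\Delta/4\le4D_i/3$. For nonnegative reals with positive denominators,
$$\left|\frac a{a+b}-\frac{a^*}{a^*+b^*}\right|\le\frac{\max(|a-a^*|,|b-b^*|)}{a+b}.$$
Hence $|v_i^*-v_i|\le3(|\pi_i^*-\pi_i|+\|q^*-q\|_\infty)/D_i$. Moreover, $v_i^*=v_i$ unless $i$ is a stray of $\pi$ or of $\pi^*$, and there are at most $320\varepsilon s_2$ such agents. We conclude that
$$|y^*-y|\le\frac{5\|\pi^*-\pi\|_1+1280\varepsilon s_2\|q^*-q\|_\infty}{s_\ell/2}\le10\|\pi^*-\pi\|_1+\tfrac12\|q^*-q\|_\infty.\tag{5}$$

Taking $\pi^*=\pi$ shows that $\Phi(\pi,\cdot)$ is a contraction of $\mathcal B$. Its values lie in the compact convex hull of the agents, so it has a unique fixed point $q\in\mathcal B$. By (4), $|q_\ell-o_\ell|\le36C/s_\ell$, and so $C(\pi,q)\le74C\le V/100$. Thus $q$ is a center pair.

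A pair with no point within $\Delta/8$ of $o_\ell$ has cost on $\pi$ at least $s_\ell\Delta/8-2C$, which exceeds $V/100$ by (3). So every pair of cost at most $V/100$ lies in $\mathcal B$ after reordering. This gives uniqueness.

Finally, let $\pi^*$ be split. By what we have just proved, its center pair has $C(\pi^*,q^*)\le74C(\pi^*)\le222\varepsilon V$. So $C(\pi,q^*)\le223\varepsilon V\le V/100$, and $q^*\in\mathcal B$ after reordering. Applying (5) to the two fixed points gives the last claim. ∎

### A.2 Proof of Lemma 4.1

Let $t=\min(1,C/(\varepsilon V))$, with $t=1$ if $V=0$. Define
$$p_\ell=\mu+(1-t)(q_\ell-\mu),\qquad h_\ell=C/n+t(1-t)\,|q_\ell-\mu|,$$
where $q$ is the center pair. If $t<1$, then $\pi$ is split and $q$ exists. If $t=1$, the formulas do not involve $q$. The points $\mu,q_\ell,p_\ell$ lie in the convex hull of the agents, so $h_\ell\le2\operatorname{diam}\pi$. All constants hidden below are absolute.

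*Part (1).* We verify the hypothesis of Fact 3 at each $\pi$.

- If $V=0$, all agents are at one point $x$. For any $\pi^*$ we then have $|p_\ell^*-x|\le\|\pi^*-\pi\|_1$ and $h_\ell^*\le2\|\pi^*-\pi\|_1$.
- If $C>\varepsilon V$, then near $\pi$ both outputs equal $(\mu,C/n)$, which is $O(1)$-Lipschitz.
- Otherwise $\pi$ is split, and so is every nearby $\pi^*$. The quantities $\mu$, $C$, and $q_\ell$ change by $O(\|\pi^*-\pi\|_1)$, the last by Lemma A.1. The value $t$ changes by $O(\|\pi^*-\pi\|_1/V)$, and $|q_\ell-\mu|\le V$. So $p_\ell$ and $h_\ell$ change by $O(\|\pi^*-\pi\|_1)$.

*Part (2).* If $t=1$, the sum is $V+C=O(C)$. If $t<1$, then (3) and Lemma A.1 give $t|q_\ell-\mu|=O(tV/s_\ell)=O(C/s_\ell)$. Hence
$$|p_\ell-o_\ell|+h_\ell=O(C/s_\ell).\tag{6}$$
Assigning $S_\ell$ to $(p_\ell,h_\ell)$ gives a total of $O(C)$.

*Part (3).* Suppose $t\ge1/2$. Then $V=O(C)$, so at least half of the agents are within $O(C/n)$ of $\mu$. Also $|p_\ell-\mu|\le2h_\ell$ and $C/n\le h_\ell$. So these agents are within $O(h_\ell)$ of $p_\ell$, and $C\le nh_\ell$, as required.

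Suppose $t<1/2$. We claim that $h_\ell=\Omega(C/s_\ell)$. For $\ell=1$ this holds because $s_1\ge n/2$. For $\ell=2$, note that $\mu$ is within $2C/n\le\Delta/8$ of $(s_1o_1+s_2o_2)/n$, which is at distance at least $\Delta/2$ from $o_2$. Thus $|q_2-\mu|\ge\Delta/4\ge V/(16s_2)$, and $h_2\ge tV/(32s_2)=\Omega(C/s_2)$.

At least half of $S_\ell$ is within $4C/s_\ell$ of $o_\ell$. By (6) and the claim, these agents are within $O(h_\ell)$ of $p_\ell$, and $C=O(h_\ell s_\ell)$. Taking $\gamma_0$ large enough completes the proof. ∎

## B Lifting Facilities off a Quasicircle

This appendix proves Lemma 4.3. A lift of a set is also a lift of each nonempty subset. So it suffices to treat a quasicircle $\Gamma$, which we scale to have diameter $1$. Let $\mathcal D$ be its interior, and let $F$ be a conformal map from the upper half-plane onto $\mathcal D$. Hidden constants may depend on $\Gamma$.

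The domain $\mathcal D$ is uniform [16], which has the following standard consequences [9]; see also [8].

**Fact 4.** There is a constant $b$ with two properties.

1. For every $a\in\Gamma$ and $0<r\le1$, some $z\in\mathcal D$ has $|z-a|\le r$ and $d(z,\Gamma)\ge r/b$.
2. The hyperbolic distance in $\mathcal D$ between $z$ and $z'$ is at most
$$b+b\log\left(1+\frac{|z-z'|}{\min(d(z,\Gamma),d(z',\Gamma))}\right).$$

**Fact 5** (Koebe). The quantities $\operatorname{Im}(w)\,|F'(w)|$ and $d(F(w),\Gamma)$ are within a factor of $2$ of each other. Consequently, if $z'$ is at hyperbolic distance $O(1)$ from $z$, then $d(z',\Gamma)=\Theta(d(z,\Gamma))$ and $|z'-z|=O(d(z,\Gamma))$.

We choose holes at all places and scales, and interpolate between them with a Whitney partition of unity. The interpolation is done in the half-plane, where hyperbolic disks are Euclidean disks and hence convex.

For each scale $r$, let $\mathcal N_r$ be a maximal subset of $\Gamma$ with pairwise distances at least $r$. For $a\in\mathcal N_r$, let $z_{a,r}$ be given by Fact 4(1) with radius $\min(r,1)$. Write $\sigma=\sigma(p,h)=h+d(p,\Gamma)$, and define
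$$g_{a,r}(p,h)=\frac1r\max\bigl(0,\ \min(\sigma-r/2,\ 4r-\sigma,\ 4r-|p-a|)\bigr).$$
This function is $(1/r)$-Lipschitz and at most $4$. If $\sigma>0$, choose $r$ with $r\le\sigma<2r$ and $a\in\mathcal N_r$ with $|p-a|\le3r$. Then $g_{a,r}(p,h)\ge1/2$. Set $\varphi(p,h)=p$ if $\sigma=0$, and otherwise
$$\varphi(p,h)=F\left(\frac{\sum_{a,r}g_{a,r}(p,h)\,F^{-1}(z_{a,r})}{\sum_{a,r}g_{a,r}(p,h)}\right).$$

Fix $(p,h)$ with $\sigma>0$. Call $(a,r)$ *active* if $g_{a,r}$ is nonzero somewhere within $\sigma/2$ of $(p,h)$. An active pair has $r=\Theta(\sigma)$ and $|p-a|=O(\sigma)$, so there are $O(1)$ active pairs.

Let $\bar\sigma=\min(\sigma,1)$. The active points $z_{a,r}$ are within $O(\bar\sigma)$ of one another and at distance $\Theta(\bar\sigma)$ from $\Gamma$. By Fact 4(2), their preimages lie in a hyperbolic disk $H$ of radius $O(1)$ about one of the preimages, say $w_0$. Their weighted averages also lie in $H$. Fact 5 now gives
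$$d(\varphi(p,h),\Gamma)=\Theta(\bar\sigma)\qquad\text{and}\qquad|\varphi(p,h)-p|=O(\sigma).\tag{7}$$
When $h\ge d(p,\Gamma)$ we have $h\le\sigma\le2h$, so (7) yields the two inequalities of Definition 2. They are trivial when $\sigma=0$.

It remains to check the Lipschitz bound. Near $(p,h)$ the normalized weights are $O(1/\sigma)$-Lipschitz. The disk $H$ has Euclidean diameter $O(\operatorname{Im}w_0)$, and by Fact 5 we have $|F'|=O(\bar\sigma/\operatorname{Im}w_0)$ on $H$. Multiplying these three bounds shows that $\varphi$ is $O(1)$-Lipschitz near $(p,h)$. At a point with $\sigma=0$ we have $p\in\Gamma$ and $h=0$, and (7) gives $|\varphi(p',h')-p|=O(|p'-p|+h')$. By Fact 3, $\varphi$ is $O(1)$-Lipschitz. ∎
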